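# The Optimal Annotation Budget for Agnostic Learning From Unknown Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that buys labels from a crowd pays for two things out of one budget: learning the task, and finding out which workers to trust. How large must the budget be, and should any of it go to repeated labels? Khetan, Lipton and Anandkumar (2018) bounded the excess risk in this setting, and showed that their bound favors one label per example when workers are accurate enough. We determine the optimal budget in their agnostic binary setting, up to universal constants, for every class of VC dimension $V\ge4$ and every list of nonnegative worker skills. For excess risk $\varepsilon$ and confidence $1-\delta$, it is
$$
\min\left\{\frac{D}{\mu^2},\ \min_{1\le s\le m}\frac{m\left(D+s\log(1+\sqrt{mD}/s)\right)}{Q_s}\right\},\qquad D=\frac{V+\log(1/\delta)}{\varepsilon^2}.
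$$
Here $m$ is the number of workers, $\mu$ is their mean skill, and $Q_s$ is the sum of the $s$ largest squared skills. One algorithm attains this budget with one label per example and no knowledge of the workers. The lower bound holds even for learners that know the list of skills, choose examples actively, and decide adaptively when to stop labeling each one. Labeling once is therefore optimal, up to a constant, at every level of worker quality. Workers of negative skill add one further term, which we also show to be necessary.

## 1 Introduction

Training labels are often bought from a large pool of workers whose reliability varies widely. If the reliabilities were known, the learner could weight each label accordingly. Usually they must be inferred from the same noisy labels that are used for training.

The traditional remedy is redundancy. Several workers label each example, and their agreement reveals who is reliable (Dawid & Skene, 1979). Khetan et al. (2018) observed that a trained classifier can take the place of the other workers, so one label per example can suffice. Their main theorem bounds the excess risk of the resulting algorithm, MBEM, for balanced binary classes when the best classifier has risk at most $1/4$.

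That theorem leaves the optimal budget open. It requires order $m\log m$ labels for $m$ workers, and its dependence on worker quality can be quadratically loose. Its recommendation to label once comes from comparing upper bounds, for identical workers of accuracy at least $0.825$.

**This paper determines** the optimal budget in the same setting, separately for each list of worker skills. The answer is the better of two strategies. The learner can ignore worker identities, or it can search for the $s$ most informative workers, for the best value of $s$. The cost of that search has the form of a sparse signal detection rate. Our algorithm selects the better strategy from singly-labeled data.

The matching lower bound covers fixed redundancy, active selection of examples, test questions with known answers, and adaptive stopping rules. The difficulty is that true labels and worker skills are both hidden, so the likelihood does not factor over examples. We represent an adaptive learner by a sequence of random involutions of a finite set. Each involution can separate two candidate distributions only in proportion to the entropy it adds.

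## 2 Related Work

Most theory for the Dawid–Skene model concerns recovering the labels of a fixed set of items. Karger et al. (2014) identify the mean squared skill as the quantity that governs the required redundancy. Zhang et al. (2014) analyze EM with spectral initialization. These methods need several labels per item and do not produce a classifier.

The closest work is Khetan et al. (2018). We use their model, and their idea of scoring workers against a classifier. Ibrahim et al. (2023) give identifiability guarantees for jointly training a classifier and confusion matrices. Awasthi et al. (2017) and Heinecke & Reyzin (2019) study PAC learning from crowds when the target lies in the hypothesis class. We allow the best classifier to make errors.

For known noise rates, Natarajan et al. (2013) introduce corrected losses, and Scott & Zhang (2019) optimize the weights given to several sources. For symmetric workers their bound scales as $(N\nu)^{-1/2}$, where $N$ is the number of labels and $\nu$ is the mean squared skill. Our theorem identifies when this rate is attainable with unknown workers, and what replaces it otherwise. Hanneke & Kpotufe (2022) show that adaptation to unknown source quality can fail in a different multitask model.

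The value of repeated labels is studied by Sheng et al. (2008). Wei et al. (2023) and Cheng et al. (2022) compare aggregated labels with separate ones. Dorner & Hardt (2024) prove that single labels beat majority votes for comparing two fixed classifiers at large budgets. Our comparison concerns learning a VC class, and allows any use of the labels and worker identities.

Several of our tools come from elsewhere. The centering in Section 4.1 is the peer-loss construction of Liu & Guo (2020); see also Menon et al. (2015). Thresholded statistics and second-moment lower bounds are standard in sparse detection (Baraud, 2002; Collier et al., 2017). An expression equivalent to $D+s\log(1+\sqrt{mD}/s)$, with an iterated logarithm in place of $D$, is the changepoint detection rate of Liu et al. (2021). Our involution inequality is a variant of the strong data processing inequality for the binary symmetric channel (Ahlswede & Gács, 1976). The hard distributions follow the usual construction for agnostic VC lower bounds.

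## 3 Problem Formulation

Examples $(X,Y)$ are drawn independently from a distribution on $\mathcal X\times\{\pm1\}$. Let $\mathcal F$ be a class of $\{\pm1\}$-valued classifiers with VC dimension $V\ge1$, under the usual measurability conventions. Write
$$R(f)=\mathbb P[f(X)\ne Y],\qquad \operatorname{cor}(f)=\mathbb E[Yf(X)]=1-2R(f).$$
Let $f^*$ minimize $R$ over $\mathcal F$, and put $R^*=R(f^*)$. A distribution is *admissible* if $\mathbb EY=0$ and $R^*\le1/4$. These are the assumptions of Khetan et al. (2018, Theorem 4.1).

Each requested label $Z$ comes from an independent uniform worker $w\in[m]$, whose identity is reported with the label. Given the true labels and the workers, answers are independent of each other and of the features, with
$$
\pi^{(a)}_{yz}=\mathbb P[Z=z\mid Y=y,w=a]=\frac{1+z(b_a+\theta_ay)}2. \tag{1}
$$
Every binary confusion matrix has this form. We call $\theta_a\in[-1,1]$ the *skill* of worker $a$, and call the worker *symmetric* if $b_a=0$. Define
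$$\mu=\frac1m\sum_a\theta_a,\qquad Q_s=\max_{|S|=s}\sum_{a\in S}\theta_a^2,\qquad \nu=\frac{Q_m}m .$$
We assume $\mu>0$, so that the crowd is better than chance on average.

A learner has unlimited unlabeled examples and may buy at most $N$ labels. We distinguish three kinds.

- A *label-once* learner buys one label for each of $N$ random examples.
- A *sequential* learner repeatedly picks an unused example and buys labels for it until it decides to move on. Each decision may depend on everything seen so far. This includes every fixed redundancy.
- An *unrestricted* learner may also return to earlier examples.

A learner *succeeds* on an instance if its output satisfies $R(\hat f)-R^*\le\varepsilon$ with probability at least $1-\delta$. In lower bounds, the output need not belong to $\mathcal F$. Throughout, $0<\varepsilon\le1/64$, $0<\delta\le1/16$, and
$$d=V+\log(1/\delta),\qquad D=d/\varepsilon^2,\qquad \delta'=\delta/11,\qquad \Lambda=\log(1/\delta')\le2\log(1/\delta).$$
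The letters $c,C$ denote positive universal constants whose values may change.

## 4 Algorithm

The algorithm builds a list of candidate worker weights, selects one by validation, and trains with it. We describe training first, and then the construction of the weights.

### 4.1 Learning with weighted labels

We first remove the biases $b_a$. Take a singly-labeled example $(X,Z,w)$ and the features $X'$ of another example. By a fair coin, let $(\tilde X,\tilde Z)$ be either $(X,Z)$ or $(X',-Z)$. Since $\mathbb EY=0$, this *centered sample* satisfies
$$
\mathbb E[\tilde Zf(\tilde X)\mid w=a]=\tfrac12\big(b_a\mathbb Ef+\theta_a\operatorname{cor}(f)\big)-\tfrac12b_a\mathbb Ef=\tfrac12\theta_a\operatorname{cor}(f). \tag{2}
$$

Put $n=\lfloor N/13\rfloor$ and $k=n/m$. Reserve $n$ examples, and turn $12n$ others into $6n$ independent centered samples. Divide these into a block $I_1$ of size $2n$ and blocks $I_2,\dots,I_5$ of size $n$. For weights $v\in[-1,1]^m$ and an integer $\ell\ge0$, define
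$$
T_j(v,f)=\sum_{i\in I_j}v_{w_i}\tilde Z_if(\tilde X_i),\qquad J(v)=k\langle v,\theta\rangle,\qquad \omega_\ell(v)=\sqrt{k\|v\|_2^2+d+\ell}.
$$
For $j\ge2$, the mean of $T_j(v,f)$ is $J(v)\operatorname{cor}(f)/2$. If $J(v)>0$, maximizing $T_j(v,\cdot)$ therefore targets $f^*$. The accuracy is governed by the signal-to-noise ratio
$$\Gamma_\ell(v)=|J(v)|/\omega_\ell(v).$$

### 4.2 Estimating worker weights

Draw $n'\sim\mathrm{Poisson}(n)$ and keep the first $\min\{n',2n\}$ samples of $I_1$. For a classifier $g$, let $S_a(g)$ be the sum of $\tilde Z_ig(\tilde X_i)$ over the kept samples of worker $a$. Define
$$
v^{g,\ell}_a=\min\left\{1,\ \frac{(S_a(g)-\sqrt{k\ell})_+}{k}\right\}. \tag{3}
$$
A small $\ell$ suits a crowd in which skill is spread out. A large $\ell$ suits a crowd with a few experts.

These weights are useful whenever $g$ has constant correlation with $Y$. However, training such a $g$ on unweighted labels may already cost more than the optimal budget. We instead try every $g$ in a coarse cover of $\mathcal F$, which can be built without labels.

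### 4.3 Complete algorithm

The constants $C_0,C_1$ below are universal and are fixed in the Appendix. The algorithm uses $m$, $V$ and $\delta$. It does not use $\varepsilon$, $R^*$ or any worker parameter.

**Algorithm 1.**

1. **Cover.** Take $n_0=\lceil C_0d\rceil$ reserved examples. Let $\mathcal F_0$ contain one member of $\mathcal F$ for each sign pattern that $\mathcal F$ realizes on their features.
2. **Propose weights.** List all triples $(v,g,\ell)$ with $g\in\mathcal F_0$, $\ell\in\{0,\dots,n\}$ and $v\in\{\mathbf 1,v^{g,\ell},v^{-g,\ell}\}$.
3. **Select weights.** Take $\hat v$ from a triple maximizing the score $|T_2(v,g)|/\omega_\ell(v)-C_1\sqrt{d+\ell}$.
4. **Orient.** Let $\hat g$ maximize $T_3(\hat v,\cdot)$ over $\mathcal F\cup(-\mathcal F)$. Set $\hat o=-1$ if $T_4(\mathbf 1,\hat g)<-\sqrt{2n\Lambda}$, and $\hat o=1$ otherwise.
5. **Train.** Let $\hat f$ maximize $\hat o\,T_3(\hat v,\cdot)$ over $\mathcal F$.
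6. **Estimate confusion matrices.** On worker $a$'s samples in $I_5$, let $\hat b_a$ be the average of the original labels $Z_i$, and let $\hat\theta_a$ be the average of $2\tilde Z_i\hat f(\tilde X_i)$. Empty averages are zero. Obtain $\hat\pi^{(a)}$ from (1), clipping entries to $[0,1]$.

### 4.4 Performance Guarantees

Define
$$
N^\star=\min\left\{\frac D{\mu^2},\ \min_{1\le s\le m}\frac{m\left(D+s\log(1+\sqrt{mD}/s)\right)}{Q_s}\right\}. \tag{4}
$$

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following hold for every class $\mathcal F$, every $m$, and every $\theta\in[-1,1]^m$ with $\mu>0$.*

**(a)** *Suppose $N\ge CN^\star$. If some skill is negative, suppose also that $N\ge C\log(1/\delta)/\mu^2$. Then for every admissible distribution and all confusion matrices with skills $\theta$, with probability at least $1-\delta$, the label-once Algorithm 1 satisfies*
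$$R(\hat f)-R^*\le\varepsilon$$
*and, for all $a\in[m]$,*
$$\max_{y,z}|\hat\pi^{(a)}_{yz}-\pi^{(a)}_{yz}|\le|\theta_a|(R^*+\varepsilon)+C\sqrt{m\log(m/\delta)/N}.$$

*In the remaining parts, $V\ge4$ and the workers are symmetric. Learners must succeed for every admissible distribution, and may depend on $\theta$.*

**(b)** *A sequential learner that succeeds for every permutation of $\theta$ needs $N\ge cN^\star$.*

**(c)** *An unrestricted learner that is told each worker's skill needs $N\ge cD/\nu\ge cN^\star/(1+\sqrt{m/D})$.*

**(d)** *If $\max_a|\theta_a|\le1/4$, an unrestricted learner that succeeds for both $\theta$ and $2\mu\mathbf 1-\theta$ needs $N\ge c\log(1/\delta)/\mu^2$.*

For nonnegative skills, parts (a) and (b) match. No redundancy level or sequential design saves more than a constant factor over labeling once, however poor the workers are. If also $m\le D$, part (c) extends this to all adaptive designs, even with known workers. The two crowds in (d) have the same $\mu$ and $\nu$. Thus the extra condition in (a) cannot be dropped for a learner that is not told the skills.

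To compare with Khetan et al. (2018), take symmetric workers and one label per example. Their excess risk bound has a denominator $1-2\beta$, which is at most $\nu$ in this case. Together with their sample size conditions, certifying excess risk $\varepsilon$ requires a budget of order at least
$$\frac D{\nu^2}+\frac{d}{\mu^2}+m\log\frac m\delta .$$
Taking $s=m$ in (4) gives $N^\star\le(D+\sqrt{mD})/\nu\le\frac32D/\nu^2+\frac12m$. So our requirement is never of larger order, and Section 5 shows that it can be much smaller. Their bound on the confusion matrix error also contains the term $16R^*$, which makes their risk bound vacuous once $R^*\ge1/32$. Part (a) covers the whole range $R^*\le1/4$.

The coefficient of $|\theta_a|R^*$ in (a) cannot be reduced by a label-once learner. Take a balanced $f^*$. The instance with $Y=f^*(X)$ and skills $(1-2r)\theta$ produces the same observations as the instance with skills $\theta$ in which $Y$ is $f^*(X)$ flipped with probability $r\le 1/4$. An estimator that is consistent on the first has limiting error $|\theta_a|r$ on the second.

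## 5 Examples

We evaluate (4) for three worker models.

**Identical workers.** If every skill equals $t>0$, then $N^\star=D/t^2$ for every $m$. The earlier singly-labeled guarantee needs order at least $D/t^4+m\log m$ labels.

**Hammers and spammers.** Suppose $\gamma m$ workers are always correct and the others guess, as in the simulations of Khetan et al. (2018). The inner minimum in (4) is attained at $s=\gamma m$, and
$$N^\star\asymp\frac D\gamma+m\log\left(1+\frac{D}{m\gamma^2}\right).$$
The first term is the cost with known workers, and the second is the cost of not knowing them. As $m$ grows, the budget rises from order $D/\gamma$ to order $D/\gamma^2$. Worker identities stop helping at $m\asymp D/\gamma^2$.

**A divided crowd.** Suppose half of the skills equal $\mu+t$ and half equal $\mu-t$, with $t\ge\mu$. Then $Q_s\asymp st^2$, and
$$N^\star\asymp\min\left\{D/\mu^2,\ (D+\sqrt{mD})/t^2\right\}.$$
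Here identities can help even when there are far fewer labels than workers.

The last two crowds both have $\mu=\nu=\gamma$ if we take $\mu=\gamma$ and $t^2=\gamma-\gamma^2$. For fixed $D$ and $\gamma=m^{-2/3}$, their values of $N^\star$ have orders $m\log m$ and $m^{7/6}$. So the mean and mean square of the skills do not determine the budget.

## 6 Conclusion

We determined the annotation budget for agnostic learning from randomly assigned workers, for every list of nonnegative skills, and showed that one label per example attains it. The result is statistical: Algorithm 1 enumerates up to $e^{O(d)}$ classifiers, and we make no new claim about MBEM. Like the theorem it improves, it assumes balanced binary classes. For learners that return to earlier examples, our bounds can differ by a factor of order $1+\sqrt{m/D}$. Closing that gap, and allowing the learner to choose its workers, remain open here.

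# Appendix

## A Proof of Theorem 4.1

We state four lemmas, derive the theorem from them, and then prove them. Put $A=\sqrt{mD}$. The function $s\mapsto s\log(1+A/s)$ is increasing and at most $A$. Also $N^\star\ge D\ge d\ge1$.

The first two lemmas analyze training and the construction of weights.

**Lemma A.1.** *For fixed $v\in[0,1]^m$, with probability at least $1-\delta'$,*
$$\sup_{f\in\mathcal F}\left|T_3(v,f)-\tfrac12J(v)\operatorname{cor}(f)\right|\le C\sqrt d\,\omega_0(v).$$

**Lemma A.2.** *Fix $g$ with $\operatorname{cor}(g)\ge1/4$. Suppose $n\ge BN^\star$, where $B$ exceeds a universal constant. With probability at least $1-4\delta'$, there are $\ell\in\{0,\dots,n\}$ and $v\in\{\mathbf 1,v^{g,\ell},v^{-g,\ell}\}$ with $\Gamma_\ell(v)^2\ge cB(D+\ell)$. The constant $c$ does not depend on $B$.*

**Proof of (a).** We may assume $n\ge BN^\star$ for a large constant $B$, chosen last. By Blumer et al. (1989), for a universal $C_0$ and with probability at least $1-\delta'$, every member of $\mathcal F$ that agrees with $f^*$ on the $n_0$ reserved points differs from it on mass at most $1/8$. Hence some $g\in\mathcal F_0$ has $\operatorname{cor}(g)\ge1/4$. Apply Lemma A.2 to this $g$.

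Condition on the list of triples. It has at most $3\cdot2^{n_0}$ members for each $\ell$. The terms of $T_2(v,g)$ are bounded by one and have total variance at most $k\|v\|_2^2$. Apply Bernstein's inequality to each triple, with failure probability $\delta'/(3\cdot2^{n_0+\ell+1})$. For a universal $C_1$, with probability at least $1-\delta'$, all triples satisfy
$$|T_2(v,g)-\tfrac12J(v)\operatorname{cor}(g)|\le C_1\sqrt{d+\ell}\,\omega_\ell(v).$$
Every score is then at most $\Gamma_\ell(v)/2\le\Gamma_0(v)/2$. The triple from Lemma A.2 has score at least $\frac18\sqrt{cB(D+\ell)}-2C_1\sqrt{d+\ell}$. For large $B$, this gives $\Gamma_0(\hat v)\ge c\sqrt{BD}$.

Let $o=\operatorname{sign}J(\hat v)$. For large $B$, Lemma A.1 gives
$$
\left|\frac{2o\,T_3(\hat v,f)}{|J(\hat v)|}-\operatorname{cor}(f)\right|\le\varepsilon\qquad\text{for all }f\in\mathcal F\cup(-\mathcal F). \tag{5}
$$
In particular $o\operatorname{cor}(\hat g)\ge1/2-2\varepsilon\ge1/4$. Given $\hat g$, the mean of $T_4(\mathbf 1,\hat g)$ is $n\mu\operatorname{cor}(\hat g)/2$.

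If $o=1$, this mean is positive. If $o=-1$, some skill is negative, because $\hat v\ge0$. The extra assumption in (a) then makes the mean at most $-n\mu/8<-2\sqrt{2n\Lambda}$. In either case Hoeffding's inequality gives $\hat o=o$ with probability at least $1-\delta'$. By (5), $\operatorname{cor}(\hat f)\ge\operatorname{cor}(f^*)-2\varepsilon$, which is the risk bound.

The confusion matrix bound is trivial if $k<8\log(m/\delta')$. Otherwise, by a Chernoff bound, every worker has at least $k/2$ samples in $I_5$ with probability at least $1-\delta'$. Given $\hat f$ and the worker identities, $\hat b_a$ has mean $b_a$, and $\hat\theta_a$ has mean $\theta_a(1-2R(\hat f))$ by (2). By Hoeffding's inequality, with probability at least $1-2\delta'$, all these estimates are within $C\sqrt{\log(m/\delta)/k}$ of their means. Substituting in (1) gives the bound. The failure probabilities sum to $11\delta'=\delta$. ∎

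We turn to the lower bounds. Let $\mathrm{kl}(x,x')$ be the KL divergence between signs with means $x$ and $x'$. Pinsker's inequality and the $\chi^2$ bound give
$$
\tfrac12(x-x')^2\le\mathrm{kl}(x,x')\le\frac{(x-x')^2}{1-x'^2}. \tag{6}
$$
By data processing, if $P(\mathcal E)\ge1/2$ and $P'(\mathcal E)\le e^{-x}$ with $x\ge\log16$, then
$$
\mathrm{KL}(P\|P')\ge x/2-\log2\ge x/4. \tag{7}
$$

**Hard distributions.** Put $p=\lfloor(V-2)/2\rfloor\ge V/5$ and $\kappa=16\varepsilon\le1/4$. Choose $2p+2$ points shattered by $\mathcal F$. Two of them, the *anchors*, have mass $1/4$ each and deterministic labels $+1$ and $-1$. They give the learner test questions with known answers. The others, the *hard points* $x_1,x_1',\dots,x_p,x_p'$, have mass $1/(4p)$ each. For $\sigma\in\{\pm1\}^p$, set
$$\mathbb E[Y\mid x_i]=\kappa\sigma_i,\qquad \mathbb E[Y\mid x_i']=-\kappa\sigma_i.$$
These distributions have a common feature marginal. They are admissible, since $\mathbb EY=0$ and $R^*=(1-\kappa)/4$. Each wrong sign at a hard point adds $\kappa/(4p)$ to the risk. So a classifier with excess risk at most $\varepsilon$ belongs to
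$$\mathcal E_\sigma=\{f:\ f(x_i)\ne\sigma_i\text{ for at most }p/4\text{ indices }i\}.$$

Let $\vartheta$ be a uniformly random permutation of $\theta$. Given $\vartheta$, draw independent pairs $(w_t,\xi_t)$, with $w_t$ uniform on $[m]$ and $\xi_t$ a sign of conditional mean $\vartheta_{w_t}$. The sign records whether an answer is correct. Let $G_M$ be the law of the first $M$ pairs, and let $U$ be uniform on $\Omega=([m]\times\{\pm1\})^M$.

The next lemma bounds how well $M$ test questions distinguish the crowd from pure noise. The one after it converts this into a bound on learning.

**Lemma A.3.** *If $M\le\lambda N^\star$ with $0<\lambda\le1/8$, then $\mathrm{KL}(G_M\|U)\le50\lambda D$.*

**Lemma A.4.** *Let $P_\sigma$ be the output law of a sequential learner with budget $N$, under distribution $\sigma$ and the random skills $\vartheta$. There are laws $\tilde P_\sigma$ on outputs and an extra symbol $\bot$ such that $\tilde P_\sigma(\bot)\le1/4$, $\tilde P_\sigma(\mathcal E)\le P_\sigma(\mathcal E)$ for every set $\mathcal E$ of outputs, and*
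$$\mathrm{KL}(\tilde P_\sigma\|\tilde P_{\sigma'})\le20\kappa^2\,\mathrm{KL}(G_{12N}\|U)\qquad\text{for all }\sigma,\sigma'.$$

**Proof of (b).** Success implies $\tilde P_\sigma(\mathcal E_\sigma)\ge1-\delta-1/4\ge1/2$. Since $\mathcal E_\sigma$ and $\mathcal E_{-\sigma}$ are disjoint, it also implies $\tilde P_{-\sigma}(\mathcal E_\sigma)\le\delta$. By Hoeffding's inequality, any classifier belongs to $\mathcal E_\sigma$ for at most a fraction $e^{-p/8}$ of the vectors $\sigma$. So for fixed $\sigma'$, some $\sigma$ has $\tilde P_{\sigma'}(\mathcal E_\sigma)\le e^{-p/8}$.

Applying (7) to the better of these two pairs gives
$$
\max_{\sigma,\sigma'}\mathrm{KL}(\tilde P_\sigma\|\tilde P_{\sigma'})\ge\tfrac14\max\{\log(1/\delta),p/8\}\ge d/164. \tag{8}
$$
If $12N\le\lambda N^\star$, Lemmas A.3 and A.4 bound the left side by $1000\lambda\kappa^2D=256000\lambda d$. This is a contradiction for a small universal $\lambda$. ∎

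**Proof of (c).** Fix the skills, the unlabeled features and the learner's randomness. The likelihood of the answers now factors over examples and does not depend on $\sigma$. For an example at a hard point, the posterior probabilities of each value of $Y$ under $\sigma$ and $\sigma'$ therefore differ by a factor of at most $((1+\kappa)/(1-\kappa))^2$. If the posterior means are $x$ and $x'$, the $\chi^2$ divergence of the posteriors satisfies
$$\frac{(x-x')^2}{1-x'^2}\le\left(\frac{4\kappa}{(1-\kappa)^2}\right)^2\le51\kappa^2.$$
By (6), a new label from worker $a$ contributes $\mathrm{kl}(\theta_ax,\theta_ax')\le51\kappa^2\theta_a^2$. Anchors contribute zero. By the chain rule, the output laws have divergence at most $51\kappa^2N\nu$. The argument for (8) applies to these laws and gives $N\ge cD/\nu$. The second inequality in (c) follows by taking $s=m$ in (4). ∎

**Proof of (d).** Put mass $1/2$ on each of two shattered points. In one instance their labels are $(+1,-1)$ and the skills are $\theta$. In the other, the labels are reversed and the skills are $2\mu\mathbf 1-\theta$. Up to a common sign, worker $a$'s answer has mean $\theta_a$ in the first instance and $\theta_a-2\mu$ in the second. Since $|\theta_a-2\mu|\le3/4$, (6) and the chain rule bound the total divergence by $10N\mu^2$. No classifier has excess risk at most $\varepsilon$ in both instances, so (7) gives $10N\mu^2\ge\frac14\log(1/\delta)$. ∎

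### A.1 Proof of Lemma A.1

The functions $v_w\tilde Zf(\tilde X)$ have envelope $v_w\le1$, and $n\mathbb Ev_w^2=k\|v\|_2^2$. For any probability measure $Q$, apply Haussler's (1995) covering bound under $Q$ reweighted by $v_w^2$. It shows that their $L_2(Q)$ covering number at radius $t\|v_w\|_{L_2(Q)}$ is at most $(C/t)^{2V}$ for $0<t\le1$.

Let $\Delta$ be the supremum in the lemma. The uniform entropy maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1) gives
$$\mathbb E\Delta\le C\sqrt{k}\,\|v\|_2\int_0^1\sqrt{1+2V\log(C/t)}\,dt\le C\sqrt{Vk}\,\|v\|_2 .$$
For functions bounded by one with variance at most $\varsigma^2$, Bousquet's (2002) inequality gives $\Delta\le2\mathbb E\Delta+C(\sqrt{n\varsigma^2\Lambda}+\Lambda)$ with probability at least $1-e^{-\Lambda}$. Take $n\varsigma^2=k\|v\|_2^2$ and use $\Lambda\le2d$. ∎

### A.2 Proof of Lemma A.2

If $N^\star=D/\mu^2$, then $\Gamma_0(\mathbf 1)^2=n^2\mu^2/(n+d)\ge BD/2$, and we are done.

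Otherwise let $s$ attain the inner minimum in (4). Order the workers by decreasing $|\theta_a|$ and put $u_a=\sqrt k|\theta_a|$. We choose a threshold $\ell$, a number $E$ and a set $\mathcal K$ of workers as follows.

- *Dense case, $s>A$.* Take $\ell=0$, $E=kQ_m$ and $\mathcal K=[m]$. Then $E\ge B(D+A/2)$.
- *Sparse case, $s\le A$.* Put $t=\log(1+A/s)\ge\log2$. Take $\ell=\lceil16t\rceil\le18t$, $E=kQ_s$ and $\mathcal K=\{a\le s:u_a^2\ge E/(2s)\}$. Then $E\ge B(D+st)$, and $k\ge u_a^2\ge B\ell/36$ for $a\in\mathcal K$.

For large $B$ we have $\ell\le k\le n$, and $k<1$ can occur only in the dense case. Let $F=me^{-\ell/8}$. This equals $m$ in the dense case and is at most $s^2/D$ in the sparse case. In both cases, therefore,
$$
\sum_{a\in\mathcal K}u_a^2\ge E/2,\qquad \min\{E,E^2/F\}\ge cB(D+\ell),\qquad \Lambda\le2E/B. \tag{9}
$$

Since $\mathbb P[n'>2n]\le e^{-n/3}\le\delta'$, we may analyze the untruncated Poisson sample and assume $n'\le2n$ at the end. Put $\gamma=\operatorname{cor}(g)/2\in[1/8,1/2]$. By (2), the scores $S_a=S_a(g)$ are independent. Each is a difference of independent Poisson variables with means $k(1\pm\gamma\theta_a)/2$. Let $\zeta_a=(S_a-k\gamma\theta_a)/\sqrt k$. Bernstein's inequality gives
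$$
\mathbb P[|\zeta_a|\ge x]\le2e^{-x^2/4}\qquad(0\le x\le3\sqrt k). \tag{10}
$$

We work with the signed weights $v=v^{g,\ell}-v^{-g,\ell}$. One of the two parts has signal-to-noise ratio at least $\Gamma_\ell(v)/2$, so it suffices to bound $\Gamma_\ell(v)$. Define
$$\bar k=\max\{k,1\},\qquad h(x)=\min\{x,x^2\},\qquad h_a=h(\bar k|\theta_av_a|),\qquad H=\sum_ah_a.$$
When $k\ge1$, we also write
$$y_a=\sqrt k|v_a|=\min\{\sqrt k,\ (|S_a|/\sqrt k-\sqrt\ell)_+\},$$
so that $h_a=h(u_ay_a)$.

**Step 1: the signal is at least of order $H$.** Suppose $\theta_a\ne0$ and condition on $|S_a|=j>0$. The sign of $\theta_aS_a$ equals $\pm1$ with probabilities $e^{\pm x}/(2\cosh x)$, where $x=j\operatorname{artanh}(\gamma|\theta_a|)$. Since $\bar k|v_a|\le j$, the number $z=\gamma\bar k|\theta_av_a|$ lies in $[0,x]$. Hence
$$\mathbb E\big[e^{-\gamma\bar k\theta_av_a}\,\big|\,|S_a|=j\big]=\frac{\cosh(x-z)}{\cosh x}\le\frac1{\cosh z}.$$
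The same bound is trivial if $\theta_aS_a=0$. By independence,
$$\mathbb E\exp\Big(\sum_a\log\cosh(\gamma\bar k|\theta_av_a|)-\gamma\bar k\langle v,\theta\rangle\Big)\le1.$$
Use Markov's inequality and $\log\cosh(\gamma x)\ge c\,h(x)$. With probability at least $1-\delta'$,
$$
\bar k\langle v,\theta\rangle\ge cH-8\Lambda. \tag{11}
$$

**Step 2: $H$ is at least of order $E$.** We claim that $\mathbb Ee^{-h_a}\le e^{-cu_a^2}$ for every $a\in\mathcal K$. There are three cases.

- Suppose $k<1$. Then $\ell=0$ and $h_a=\theta_a^2\,\mathbb I[S_a\ne0]$. Since $\mathbb P[S_a\ne0]\ge ke^{-k}\ge k/e$, we have $\mathbb Ee^{-h_a}\le1-u_a^2/(2e)$.
- Suppose $k\ge1$ and $u_a\ge100$. For large $B$ we have $\sqrt\ell\le u_a/32$. On the event $|\zeta_a|\le u_a/32$, we get $y_a\ge u_a/16$ and $h_a\ge u_a^2/16$. By (10), $\mathbb Ee^{-h_a}\le3e^{-u_a^2/4096}\le e^{-u_a^2/8192}$.
- Suppose $k\ge1$ and $u_a<100$. For large $B$ this forces the dense case, so $\ell=0$. We have $\mathbb ES_a^2\ge k$, and $\mathbb ES_a^4\le Ck^2$ because $\mathbb E\zeta_a^4=3+1/k$. By the Paley–Zygmund inequality, $|S_a|\ge\sqrt k/2$ with probability at least $c$. On this event $y_a\ge1/2$ and $h_a\ge u_a^2/200$. The claim follows because $u_a$ is bounded.

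By independence, (9) and Markov's inequality, with probability at least $1-\delta'$,
$$
H\ge cE-\Lambda. \tag{12}
$$

**Step 3: the norm of the weights, for $k\ge1$.** If $u_a\ge1/2$ and $y_a\le2u_a$, then $y_a^2\le4h_a$. Put $r_a=0$ in this case, and $r_a=y_a$ otherwise.

If $r_a>0$, then $\gamma u_a\le(1+y_a)/4$ and $y_a\le\gamma u_a+|\zeta_a|-\sqrt\ell$. Therefore
$$|\zeta_a|\ge\sqrt\ell+\tfrac34r_a-\tfrac14.$$
Recall that $r_a\le\sqrt k$ and $\ell\le k$. Using (10) and $(z-1/4)_+^2\ge z^2/2-1/16$ for $z\ge0$, we obtain
$$\mathbb P[r_a\ge x]\le3e^{-\ell/8-x^2/16}\qquad(x>0).$$
Integration gives $\mathbb Ee^{r_a^2/32}\le1+3e^{-\ell/8}$. By independence and Markov's inequality, with probability at least $1-\delta'$,
$$
k\|v\|_2^2\le4H+\sum_ar_a^2\le4H+96F+32\Lambda. \tag{13}
$$

**Conclusion.** For large $B$, (9), (11) and (12) give $H\ge cE$ and $\bar k\langle v,\theta\rangle\ge cH$.

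If $k\ge1$, then (9) and (13) give $\omega_\ell(v)^2\le C(H+F)$. Thus
$$\Gamma_\ell(v)^2\ge\frac{cH^2}{H+F}\ge c\min\{E,E^2/F\}.$$

If $k<1$, then $\|v\|_2^2\le n'\le2km$, and $k^2m\ge E^2/m\ge d$. Thus $\omega_0(v)^2\le3k^2m$, while $J(v)\ge ckE$. So $\Gamma_0(v)^2\ge cE^2/m=cE^2/F$.

In both cases (9) completes the proof. ∎

### A.3 Proof of Lemma A.3

In this proof put $k=M/m$, order the skills by decreasing absolute value, and let $u_a=\sqrt k\,\theta_a$, with its sign. The hypothesis says that
$$
M\mu^2\le\lambda D,\qquad kQ_s\le\lambda\big(D+s\log(1+A/s)\big)\quad\text{for all }s\in[m]. \tag{14}
$$
If $D>m/4$, then $A<2D$. Convexity of KL and (6) give $\mathrm{KL}(G_M\|U)\le kQ_m\le3\lambda D$, as required.

Now suppose $D\le m/4$, so that $2D\le A\le m/2$. Let $s_0$ be the number of $s\in[m]$ with $s\log(1+A/s)\le D$. Since $A\log2>D$, we have $s_0<A\le m/2$. Also $kQ_{s_0}\le2\lambda D$, where $Q_0=0$.

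**Revealing the strongest workers.** By convexity, it suffices to bound the divergence conditionally on which workers receive $\theta_1,\dots,\theta_{s_0}$. The conditional density with respect to $U$ is a product $L_1L_2$. Here $L_1$ is the product of $1+\vartheta_{w_t}\xi_t$ over the answers of these workers. The factor $L_2$ is the same product over the other answers, averaged over the remaining permutation.

By (6), the expectation of $\log L_1$ is at most $kQ_{s_0}$. Under $U$, given the worker sequence, $L_1$ has mean one and is independent of $L_2$. By Jensen's inequality, the expectation of $\log L_2$ is therefore at most $\log\mathbb E_U[L_1L_2^2]=\log\mathbb E_UL_2^2$. For a uniform permutation $\psi$ of $\{s_0+1,\dots,m\}$,
$$\mathbb E_UL_2^2=\mathbb E_\psi\Big(1+\frac1m\sum_{a>s_0}\theta_a\theta_{\psi(a)}\Big)^M\le\mathbb E_\psi\exp\Big(\sum_{a>s_0}u_au_{\psi(a)}\Big).$$

**The random permutation.** The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev & Proschan, 1983). In particular, for nonnegative functions of distinct coordinates that are all nondecreasing or all nonincreasing, the expected product is at most the product of expectations.

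Separate the indices with $u_a\ge0$ from those with $u_a<0$ by Cauchy–Schwarz, and apply this fact to each group. With $m'=m-s_0\ge m/2$, we get
$$\log\mathbb E_UL_2^2\le\frac12\sum_{a>s_0}\log\Big(\frac1{m'}\sum_{b>s_0}e^{2u_au_b}\Big)\le\frac1{2m'}\sum_{a,b>s_0}(e^{2u_au_b}-1).$$
Since $e^x-1\le x+\frac12x^2e^{|x|}$ and $2|u_au_b|\le u_a^2+u_b^2$,
$$
\log\mathbb E_UL_2^2\le\frac2m\Big(\sum_{a>s_0}u_a\Big)^2+\frac2m\Big(\sum_{a>s_0}u_a^2e^{u_a^2}\Big)^2. \tag{15}
$$

**Bounding the two terms.** By Cauchy–Schwarz and (14), the first term is at most
$$\frac{4k}m(m^2\mu^2+s_0Q_{s_0})\le4M\mu^2+2kQ_{s_0}\le8\lambda D.$$

For $a>s_0$, (14) gives $u_a^2\le kQ_a/a\le2\lambda\log(1+A/a)$. Hence $e^{u_a^2}\le(1+A/a)^{1/4}$. The indices $a\ge A$ contribute at most $2kQ_m\le3\lambda A$ to the last sum in (15).

For $s_0<a<A$, the inequality $\log x\le(4/e)x^{1/4}$ gives $u_a^2e^{u_a^2}\le3\lambda\sqrt{2A/a}$. These indices contribute at most $9\lambda A$. The second term of (15) is thus at most $288\lambda^2D\le36\lambda D$.

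Altogether the divergence is at most $(2+8+36)\lambda D\le50\lambda D$. ∎

### A.4 Proof of Lemma A.4

**Step 1: an inequality for random involutions.** Let $\phi_1,\dots,\phi_N$ be involutions of a finite set with uniform law $U$. For each $j$, let $\eta_j,\eta_j'$ be $\phi_j$-invariant functions with values in $[-\kappa,\kappa]$. Consider the Markov chain that, at step $j$, moves from $W$ to $\phi_j(W)$ with probability $(1-\eta_j(W))/2$, and otherwise stays at $W$. Let $q_j$ be its law after step $j$. Define $q_j'$ in the same way using $\eta_j'$, with $q_0'=q_0$. We claim that
$$
\mathrm{KL}(q_N\|q_N')\le20\kappa^2\,\mathrm{KL}(q_0\|U). \tag{16}
$$

Step $j$ preserves the mass of every orbit of $\phi_j$. Identify a two-point orbit with $\{\pm1\}$. If the two conditional laws on it have means $x,x'$ before the step, they have means $\eta x,\eta'x'$ afterwards. By (6) and $\kappa\le1/4$,
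$$\mathrm{kl}(\eta x,\eta'x')\le\tfrac{32}{15}\big((\eta-\eta')^2x^2+\eta'^2(x-x')^2\big)\le\tfrac{128}{15}\kappa^2x^2+\mathrm{kl}(x,x'),$$
and
$$\mathrm{kl}(x,0)-\mathrm{kl}(\eta x,0)\ge\tfrac12x^2-\tfrac1{16}x^2=\tfrac7{16}x^2.$$
Note that $\frac{128}{15}\le20\cdot\frac7{16}$. Summing over orbits, weighted by their $q_{j-1}$-mass, and using the chain rule gives
$$\mathrm{KL}(q_j\|q_j')\le\mathrm{KL}(q_{j-1}\|q_{j-1}')+20\kappa^2\big(\mathrm{KL}(q_{j-1}\|U)-\mathrm{KL}(q_j\|U)\big).$$
Summing over $j$ proves (16).

**Step 2: simulating the learner.** Fix the unlabeled features and the learner's randomness. Their law does not depend on $\sigma$, and the conclusions of the lemma survive averaging over them, by joint convexity of KL.

The learner now proceeds in at most $N$ rounds. In round $j$, its history determines a new example and a stopping rule $\tau_j\ge1$, which acts on sequences of worker–label pairs and respects the remaining budget.

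We supply labels from the infinite sequence $(w_t,\xi_t)$. Let $W^>$ be its unused part at the start of round $j$, and let $-W^>$ be the same sequence with all signs reversed. Draw the example's true label $Y_j$ independently, from its conditional law under $\sigma$. Show the learner the first $\tau_j(Y_jW^>)$ entries of $Y_jW^>$. Then mark as used a block of length
$$
l_j=\begin{cases}\tau_j(Y_jW^>)&\text{at an anchor},\\[2pt] \max\{\tau_j(W^>),\tau_j(-W^>)\}&\text{at a hard point}.\end{cases} \tag{17}
$$
Thus some entries are discarded without being shown.

Given the past and $Y_j$, the length $l_j$ is a bounded stopping time. So, given $\vartheta$, the unused sequence remains i.i.d. and independent of the past. The simulated output therefore has law $P_\sigma$.

At a hard point, each value of $Y_j$ has probability at least $3/8$, independently of $W^>$. Given the past and $W^>$, the expected number of labels shown in round $j$ is thus at least $3l_j/8$. It follows that $\mathbb E\sum_jl_j\le8N/3$.

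Put $M=12N$. Replace the output by $\bot$ when $\sum_jl_j>M$, and call the resulting law $\tilde P_\sigma$. Then $\tilde P_\sigma\le P_\sigma$ on sets of outputs, and Markov's inequality gives $\tilde P_\sigma(\bot)\le2/9<1/4$.

**Step 3: the simulation is a chain of involutions.** Parse any word $W\in\Omega$ by running the procedure of Step 2 on it, with $Y_j=+1$ at every hard point and the true label at every anchor. Stop with output $\bot$ if a block does not fit in the word. This parsing does not depend on $\sigma$.

If block $j$ exists and belongs to a hard point, let $\phi_j(W)$ reverse all signs in that block. Otherwise let $\phi_j(W)=W$.

Reversing block $j$ leaves the earlier blocks unchanged, and hence also the example and stopping rule of round $j$. Both stopping times in the second line of (17) are determined by the entries of block $j$. Reversal exchanges them, so the block keeps its length. Thus $\phi_j$ is an involution, and the example of round $j$ is invariant under it.

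Let $\eta_j(W)$ be the conditional mean of $Y$ at this example under $\sigma$, and set $\eta_j(W)=0$ at fixed points of $\phi_j$. Define $\eta_j'$ in the same way from $\sigma'$. Start the chain of Step 1 from $q_0=G_M$.

Before step $j$, the entries after block $j-1$ are untouched. If round $j$ uses a hard point, step $j$ multiplies block $j$ by a fresh sign with the law of $Y_j$. By induction on $j$, parsing the final word reproduces the truncated simulation of Step 2, including the output $\bot$.

Therefore $\tilde P_\sigma$ and $\tilde P_{\sigma'}$ are the images of $q_N$ and $q_N'$ under the same map. Data processing and (16) complete the proof. ∎
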